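# Service Scheduling with Quadratic Waiting Costs: A Short Proof for Bernoulli Requests of Equal Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a slotted service system with Bernoulli arrivals, requests of equal size, a deadline of two slots, and quadratic service and waiting costs. Burra, Singh and Kuri showed that the optimal amount of service to defer is an explicit affine function of the pending service. Their proof uses a renewal argument and the limit of value iteration. We give a short proof that uses neither and never computes the optimal cost function. It rests on one sample path identity: the excess cost of any policy is a sum of squares, plus a term of mean zero, plus a boundary term. The same identity shows that the loss from using a fixed estimate of the arrival probability is at most quadratic in the estimation error, where the earlier bound was linear. We also verify directly the known symmetric Nash equilibrium for selfish agents.

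**Keywords:** Service scheduling, Quadratic waiting cost, Euler equation

## 1. Introduction

A charging station whose energy bill is convex in its load can save money by postponing part of a vehicle's demand. The vehicle then has to wait, and the postponed demand may coincide with the next arrival. In [1], Burra, Singh and Kuri model this trade-off with Bernoulli requests of equal size, two-slot deadlines and quadratic costs. Their main result [1, Theorem 3.1] gives the optimal policy in closed form.

In this work, we obtain that theorem from two observations. First, the policy is a weighted average of the pending service and a fixed feasible amount, so it respects the constraints automatically. Second, it equates the marginal cost of serving now with the expected marginal cost of serving later. Optimality then follows on expanding a square.

### 1.1. Related work

In [1], the authors reduce the average cost problem to a stochastic shortest path problem by the renewal reward theorem. They solve its finite-stage versions, prove that two coupled coefficient sequences converge, show by induction that the constraints are inactive at every stage, and pass to the limit. This is the only earlier proof of which we are aware. In [2] and [3], they study linear and fixed waiting costs, respectively. Marginal costs appear in [1] and [3] as an informal explanation of the shape of the policies.

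Our technique is classical in economic dynamics. A balance of marginal costs is an Euler equation, and its sufficiency in convex problems is usually proved by summation by parts [4, Theorem 4.15]. Rules that move part of the way towards a target are familiar from production planning and partial adjustment models [5, 6]. In [7], the author bounds the error of an approximate policy by its Euler equation residual. In [8], the authors show that, in linear quadratic control, the loss from estimated parameters is quadratic in the estimation error.

We borrow these ideas but invoke none of these results. The only result we quote is Hoeffding's inequality [9], which is needed only for the sample size in Section 5.

### 1.2. Our Contribution

All our results concern requests of equal size, an arrival probability $p\in(0,1)$ and a waiting cost coefficient $d>0$.

1. We prove [1, Theorem 3.1] for the average cost and for the shortest path cost from every initial state. Competing policies may be randomized and history dependent.
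2. We prove the equilibrium theorem [1, Theorem 5.1] by completing one square.
3. We deduce from our main identity a quadratic bound on the loss from estimating $p$. It implies the bound of [1, Theorem 6.1] whenever the denominators in that bound are positive.

Table 1 compares the arguments. We do not revisit the algorithm of [1] for requests of unequal sizes.

*Table 1: Comparison of proofs*

| Result | Argument in [1] | Argument here |
|---|---|---|
| Optimal policy (Section 3) | Renewal reduction, value iteration, convergence and feasibility lemmas | An affine identity and an expansion of squares |
| Nash equilibrium (Section 4) | Limit of finite-stage games | One completed square |
| Unknown $p$ (Section 5) | Five perturbation lemmas | The expansion of Section 3 |

## 2. System Model

We use the model of [1], with parameters $\psi>0$, $d>0$ and $p\in(0,1)$.

### 2.1. Service request model

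Let $X_1,X_2,\dots$ be i.i.d. Bernoulli$(p)$ variables. If $X_k=1$, a request for $\psi$ units arrives in slot $k$, and it must be completed by the end of slot $k+1$. Let $x_k\in[0,\psi]$ be the service pending at the start of slot $k$, and let $w_k$ be the total service offered in that slot. Then

$$0\le x_{k+1}\le \psi X_k,\qquad w_k=x_k+\psi X_k-x_{k+1}\in[0,2\psi]. \tag{1}$$

A *policy* chooses $x_{k+1}$ as a measurable function of $x_1$, the arrivals $X_1,\dots,X_k$, and a random seed independent of all arrivals. This class contains the policies allowed in [1]. A function $\pi:[0,\psi]\to[0,\psi]$ defines the stationary policy $x_{k+1}=X_k\pi(x_k)$.

### 2.2. Cost model

The cost of slot $k$ is the sum of a service cost and a waiting cost:

$$c_k=w_k^2+dx_k^2.$$

### 2.3. Performance Criteria

#### 2.3.1. Optimal Scheduling

The *average cost* of a policy, started from $x_1=0$, is

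$$\liminf_{T\to\infty}\frac1T\sum_{k=1}^T\mathbb E[c_k]. \tag{2}$$

In the *stochastic shortest path problem*, we start with $x_1=x$ and $X_1=1$. We stop after the first slot $\tau$ that has no request, so $\mathbb E[\tau-1]=1/(1-p)$. A policy $\mu$ costs $J_\mu(x)=\mathbb E\sum_{k=1}^{\tau}c_k$, and the optimal cost is $J(x)=\inf_\mu J_\mu(x)$. The associated Bellman equation is

$$J(x)=\min_{u\in[0,\psi]}\left\{(x+\psi-u)^2+dx^2+pJ(u)+(1-p)(1+d)u^2\right\}. \tag{3}$$

We will obtain (3) as a consequence of our proof.

#### 2.3.2. Equilibrium for Selfish Agents

Suppose that an agent finds $x$ units pending and defers $u$ units, and that the next agent uses the strategy $\pi$. The expected cost of the first agent is

$$C_\pi(x,u)=(\psi-u)(\psi-u+x)+u\big(u+p(\psi-\pi(u))\big)+du^2. \tag{4}$$

The profile $(\pi,\pi,\dots)$ is a *symmetric Nash equilibrium* if $\pi(x)$ minimizes $C_\pi(x,\cdot)$ over $[0,\psi]$ for every $x\in[0,\psi]$.

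## 3. Optimal Scheduling

The policy found in [1] is

$$\pi^*(x)=\frac{x+\psi-b/2}{1+a},\qquad a=\frac{d+\sqrt{d^2+4(1+d-p)}}{2},\qquad b=\frac{2pa\psi}{1+a-p}. \tag{5}$$

The constants $a$ and $b$ are called $a_\infty$ and $b_\infty$ there. Let us also define

$$m=\frac{(1-p)\psi}{1+d-p}\in[0,\psi].$$

### 3.1. Optimal Policy

We begin with two algebraic lemmas. They involve no probability and hold for every value $p\in[0,1]$ in (5).

**Lemma 3.1.** *(a) We have $\pi^*(x)=\dfrac{x+am}{1+a}$. In particular, $\pi^*$ maps $[0,\psi]$ into itself.*

*(b) For every $x\in[0,\psi]$, the amount $u=\pi^*(x)$ satisfies*

$$x+\psi-u=(1+d)u+p\big(\psi-\pi^*(u)\big). \tag{6}$$

*Proof.* See Appendix A.1. ∎

The left side of (6) is half the marginal cost of serving now. The right side is half the expected marginal cost of deferring.

Next we compare two schedules on the same arrivals. Stars mark the quantities produced by $\pi^*$.

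**Lemma 3.2.** *Fix any sequence $X_k\in\{0,1\}$ and any schedule satisfying (1). Let $x_1^*=x_1$ and $e_k=x_k-x_k^*$. Then, for every $T\ge1$,*

$$\sum_{k=1}^T(c_k-c_k^*)=\sum_{k=1}^T\big[(e_k-e_{k+1})^2+de_k^2\big]+2\sum_{k=2}^T(X_k-p)\big(\psi-\pi^*(x_k^*)\big)e_k-2w_T^*e_{T+1}. \tag{7}$$

*Proof.* See Appendix A.2. ∎

Taking expectations in (7) gives the main theorem.

**Theorem 3.1.** *Let $\psi>0$, $d>0$ and $p\in(0,1)$.*

*(a) The policy $\pi^*$ is optimal for the stochastic shortest path problem from every $x\in[0,\psi]$. Equation (3) holds, and its unique minimizer is $u=\pi^*(x)$.*

*(b) The policy $\pi^*$ minimizes the average cost (2). Under $\pi^*$, the lower limit in (2) is a limit.*

*Proof.* See Appendix A.3. ∎

## 4. Nash equilibrium

The strategy found in [1] is $\pi'(x)=a'x+b'$, where

$$a'=\frac{2+d-\sqrt{(2+d)^2-2p}}{2p},\qquad b'=\frac{a'(2-p)\psi}{1-pa'}.$$

Against an affine strategy, the cost (4) is a quadratic in $u$, so the best response can be read off.

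**Theorem 4.1.** *For $\psi>0$, $d>0$ and $p\in(0,1)$, the profile $(\pi',\pi',\dots)$ is a symmetric Nash equilibrium.*

*Proof.* See Appendix A.4. ∎

## 5. Unknown system parameters

### 5.1. Estimating the unknown parameter $p$

As in [1], the facility observes $n$ preliminary slots and takes $\tilde p$ to be the fraction that contain a request. Hoeffding's inequality [9] states that $P(|\tilde p-p|>\epsilon)\le 2e^{-2n\epsilon^2}$ for $\epsilon>0$. Hence $|\tilde p-p|\le\epsilon$ with probability at least $h\in(0,1)$ whenever

$$n\ge\frac1{2\epsilon^2}\log\frac2{1-h}. \tag{8}$$

### 5.2. Bound on the cost difference

The estimate is now held fixed. Let $\tilde\pi$ be the policy (5) with $\tilde p$ in place of $p$, and let $\tilde J=J_{\tilde\pi}$ be its cost under the true arrival probability.

**Theorem 5.1.** *Let $\psi>0$, $d>0$ and $p\in(0,1)$. For all $\tilde p\in[0,1]$ and $x\in[0,\psi]$,*

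$$0\le\tilde J(x)-J(x)\le\frac{\psi^2(\tilde p-p)^2}{d(1-p)}.$$

*In particular, under (8), the loss is at most $\psi^2\epsilon^2/(d(1-p))$ for all $x$ with probability at least $h$.*

*Proof.* See Appendix A.5. ∎

**Remark 5.1.** On the event $|\tilde p-p|\le\epsilon$, the bound of [1, Theorem 6.1] is

$$\left[A+\frac{A+B}{(1-z)(1-\tilde p-\epsilon)}+\frac{Az}{1-(\tilde p+\epsilon)z}\right]\epsilon.$$

Here $z=1/(1+d)$, $A>0$ and $B=2K\psi(2+d)$. The constant $K$ is a sum of positive terms, one of which is $16\psi(1+d)(2+d)^2/(d+\sqrt{d^2+4d})^4$. Since $d+\sqrt{d^2+4d}<2(1+d)$, we get $K>\psi/(1+d)$, and so $B/(1-z)>\psi^2/d$.

The denominators in that bound are all positive exactly when $\tilde p+\epsilon<1$. In that case $\epsilon<1$ and $1-p\ge1-\tilde p-\epsilon$, so

$$\frac{\psi^2\epsilon^2}{d(1-p)}\le\frac{B\epsilon}{(1-z)(1-\tilde p-\epsilon)}.$$

Thus Theorem 5.1 implies the earlier bound with its original constants.

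## 6. Conclusion

We considered Bernoulli requests of equal size with two-slot deadlines and quadratic costs. A single sample path identity proves that the policy of Burra, Singh and Kuri is optimal under both of their cost criteria (Theorem 3.1). It also gives a quadratic bound on the loss from estimating the arrival probability (Theorem 5.1). Their symmetric equilibrium follows from a direct best response calculation (Theorem 4.1).

## References

[1] R. Burra, C. Singh, J. Kuri, Service scheduling for random requests with quadratic waiting costs, arXiv:2202.00870 (2022).

[2] R. Burra, C. Singh, J. Kuri, Service scheduling for random requests with deadlines and linear waiting costs, IEEE Transactions on Network Science and Engineering 8 (3) (2021) 2355–2371.

[3] R. Burra, C. Singh, J. Kuri, Service scheduling for random requests with fixed waiting costs, Performance Evaluation 155–156 (2022) 102297.

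[4] N. L. Stokey, R. E. Lucas, with E. C. Prescott, Recursive Methods in Economic Dynamics, Harvard University Press, 1989.

[5] C. C. Holt, F. Modigliani, J. F. Muth, H. A. Simon, Planning Production, Inventories, and Work Force, Prentice-Hall, 1960.

[6] J. Kennan, The estimation of partial adjustment models with rational expectations, Econometrica 47 (6) (1979) 1441–1456.

[7] M. S. Santos, Accuracy of numerical solutions using the Euler equation residuals, Econometrica 68 (6) (2000) 1377–1402.

[8] H. Mania, S. Tu, B. Recht, Certainty equivalence is efficient for linear quadratic control, arXiv:1902.07826 (2019).

[9] W. Hoeffding, Probability inequalities for sums of bounded random variables, Journal of the American Statistical Association 58 (1963) 13–30.

## Appendix

### A.1. Proof of Lemma 3.1

The number $a>0$ solves $a^2=da+1+d-p$. Two rearrangements of this equation are

$$\frac{1+a}{1+a-p}=\frac{a}{1+d-p},\qquad \frac a{1+a}=\frac{1+d}{1+a}-\frac p{(1+a)^2}. \tag{9}$$

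(a) By the first equality in (9),

$$\psi-\frac b2=\frac{(1+a)(1-p)\psi}{1+a-p}=am.$$

(b) Both sides of (6) are affine in $x$. Their slopes agree by the second equality in (9). At the fixed point $x=m$ they equal $\psi$ and $(1+d-p)m+p\psi$, which agree by the definition of $m$. ∎

### A.2. Proof of Lemma 3.2

By (1), $w_k=w_k^*+e_k-e_{k+1}$. Expanding the squares gives

$$c_k-c_k^*=(e_k-e_{k+1})^2+de_k^2+2(w_k^*+dx_k^*)e_k-2w_k^*e_{k+1}.$$

Since $e_1=0$, the last two terms sum over $1\le k\le T$ to

$$2\sum_{k=2}^T\big(w_k^*+dx_k^*-w_{k-1}^*\big)e_k-2w_T^*e_{T+1}.$$

If $X_{k-1}=0$, then $e_k=0$. If $X_{k-1}=1$, then (1) and (6) give, respectively,

$$\begin{aligned}
w_k^*+dx_k^*&=(1+d)x_k^*+X_k\big(\psi-\pi^*(x_k^*)\big),\\
w_{k-1}^*&=(1+d)x_k^*+p\big(\psi-\pi^*(x_k^*)\big).
\end{aligned}$$

In both cases the $k$th summand is $(X_k-p)(\psi-\pi^*(x_k^*))e_k$. ∎

### A.3. Proof of Theorem 3.1

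Run an arbitrary policy $\mu$ and the policy $\pi^*$ on the same arrivals. Let $T$ be either a constant or $\tau$. For $k\ge2$, the variable

$$Z_k=\mathbf 1_{\{k\le T\}}\big(\psi-\pi^*(x_k^*)\big)e_k$$

is determined by $X_1,\dots,X_{k-1}$ and the seed, so it is independent of $X_k$. Also, $\mathbb E\sum_k|Z_k|\le\psi^2\,\mathbb E[T]<\infty$. Hence the middle term of (7), which is $2\sum_{k\ge2}(X_k-p)Z_k$, has mean zero.

(a) Take $T=\tau$. Since $X_\tau=0$, we have $e_{\tau+1}=0$, and (7) gives

$$J_\mu(x)-J_{\pi^*}(x)=\mathbb E\sum_{k=1}^{\tau}\big[(e_k-e_{k+1})^2+de_k^2\big]\ge0. \tag{10}$$

So $J=J_{\pi^*}$. The expression in braces in (3) is therefore the cost of deferring $u$ and then following $\pi^*$. It equals $J(x)$ when $u=\pi^*(x)$. For every $u$, the $k=1$ term of (10) shows that it is at least $J(x)+(u-\pi^*(x))^2$.

(b) Take $T$ constant. Since $|w_T^*e_{T+1}|\le2\psi^2$, (7) gives

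$$\sum_{k=1}^T\mathbb E[c_k]\ge\sum_{k=1}^T\mathbb E[c_k^*]-4\psi^2.$$

Dividing by $T$ and letting $T\to\infty$ proves optimality.

Finally, $x_k^*$ is the $j$th iterate of $\pi^*$ at $0$ when exactly $j$ consecutive requests immediately precede slot $k$. This event has probability $(1-p)p^j$ for all $k>j+1$, and these probabilities sum to one over $j\geq0$. The costs are bounded, so $\mathbb E[c_k^*]$ converges, and hence so do its time averages. ∎

### A.4. Proof of Theorem 4.1

We have $a'=1/\big(2+d+\sqrt{(2+d)^2-2p}\big)\in(0,1/3)$. Hence $2-p\le2(1-pa')$, which gives $0<b'\le2a'\psi$. Therefore $0<\pi'(x)\le3a'\psi<\psi$ on $[0,\psi]$.

The definitions of $a'$ and $b'$ give $2+d-pa'=1/(2a')$ and $(2-p)\psi+pb'=b'/a'$. Thus

$$\begin{aligned}
C_{\pi'}(x,u)&=(2+d-pa')u^2-\big(x+(2-p)\psi+pb'\big)u+\psi(\psi+x)\\
&=\frac{(u-\pi'(x))^2-\pi'(x)^2}{2a'}+\psi(\psi+x).
\end{aligned}$$

This is minimized at the feasible point $u=\pi'(x)$. ∎

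### A.5. Proof of Theorem 5.1

The lower bound holds by the definition of $J$. For the upper bound, apply Lemma 3.2 with $\tilde p$ in place of $p$ and with $T=\tau$. The starred schedule then follows $\tilde\pi$. Let the other schedule follow the true optimal policy.

Define $Z_k$ as in Appendix A.3, using $\tilde\pi$. By the same independence, the middle term of (7) now has mean $2(p-\tilde p)\,\mathbb E\sum_{k\ge2}Z_k$. Also, $|Z_k|\le\psi|e_k|\mathbf 1_{\{k\le\tau\}}$ and $e_{\tau+1}=0$. Dropping the squares $(e_k-e_{k+1})^2$ gives

$$J(x)-\tilde J(x)\ge\mathbb E\sum_{k=2}^{\tau}\Big(de_k^2-2\psi\,|p-\tilde p|\,|e_k|\Big)\ge-\frac{\psi^2(p-\tilde p)^2}{d}\,\mathbb E[\tau-1].$$

The last step uses $dt^2-2st\ge-s^2/d$. Since $\mathbb E[\tau-1]=1/(1-p)$, the upper bound follows. The probability statement then follows from Section 5.1. ∎
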